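# The Price of Following a Learning Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that watches a no-regret learner in a stateless problem can match the learner's regret up to an additive constant, without seeing any reward. We ask what this costs in an MDP, where the predicted policies must run on their own trajectory. Abdel Sadek et al. (2026) state that the cost is at most the number of states. We show that this fails for every predictor, already with three states, and we determine the true cost. In known environments with $S$ states and diameter $D$, following a learner with regret $t^\alpha$ costs an extra $\Theta_\alpha(\sqrt{SD}\,T^{\alpha/2})$ in the worst case, for large $T$. For general regret bounds we give a formula that is tight up to universal constants and an additive $O(SD\log T)$. The optimal predictor replays the learner's history backwards. It must be tuned to the learner's regret, and we prove that this is unavoidable. The cost is bounded in every fixed unichain environment, and can be exponential in $S$ if the dynamics are unknown.

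## 1 Introduction

An assistant often has to act on a person's preferences while that person is still learning how to satisfy them. Abdel Sadek et al. (2026) formalize this with a *learner*, who acts in an environment, and a *predictor*, who sees the learner's behavior and outputs action-value functions. For no-regret learners, their positive results concern the *best-response distance*: the regret of acting greedily on the predictions.

With one state, the predictor can repeat the learner's last action and lose at most 1 relative to the learner. With several states, the predicted policies face their own random transitions and soon reach different states from the learner. The learner then demonstrates its newest knowledge in a place where the predictor cannot use it. Catching up is costly, and it is wasted if the learner was only experimenting.

In this paper we ask: *how much more regret than the learner must a predictor incur, and how does this depend on how fast the learner learns?* The answer is roughly the square root of the learner's own regret. For example, following a $\sqrt t$-regret learner costs an extra $T^{1/4}$. This is unbounded, yet much smaller than the $\sqrt T$ sampling noise in the trajectory being watched.

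## 2 Related Work

**Learning from a learner.** Chan et al. (2019) study assistance for a human who is learning a bandit. Jacq et al. (2019) and Guo et al. (2022) recover rewards from learners of a specified form, and Petriconi et al. (2026) recover a bandit learner's internal estimates. The closest work is Abdel Sadek et al. (2026), whose model we use. Their Proposition 3 is the stateless bound above. Their Corollary 1 asserts the stateful bound $|\mathcal S|+f(T)$ for a learner with regret at most $f$. We refute this corollary and replace it with matching upper and lower bounds.

**Imitation learning.** Syed and Schapire (2007) compete with an expert under an unknown reward. Rajaraman et al. (2020) obtain nearly minimax expected error from independent episodes of a fixed Markov expert. Ciosek (2022) uses one trajectory of a deterministic ergodic expert, with bounds that depend on its mixing time. Our demonstrator may change arbitrarily, there are no resets or mixing assumptions, and imitation happens in real time.

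**Borrowed techniques.** A pointer that moves backwards through past experience appears in the *action-replay process* used by Watkins and Dayan (1992) to analyze Q-learning. We turn it into a reward-free policy and add random forward jumps. We telescope value updates over states as in the analysis of real-time dynamic programming by Efroni et al. (2019). Our unichain result uses the posterior-martingale method of Aumann and Maschler (1995). It parallels the boundedness theorem of Sandomirskiy (2015) for piecewise repeated games.

## 3 Model and problem setting

**Background and notation.** An environment has a finite state space $\mathcal S$ of size $S$, a finite action space $\mathcal A$, a transition kernel $\mu$ and an initial distribution. The hidden reward is $R^*:\mathcal S\times\mathcal A\to[0,1]$, and we call $1-R^*$ the *cost*. The environment has *diameter at most* $D\ge1$ if, for each state $y$, a deterministic stationary policy $\mathrm{nav}_y$ reaches $y$ from every state in at most $D$ expected steps. The predictor knows the environment, except in Proposition 5.

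### 3.1 Modeling the Learner

The learner is any randomized, history-dependent policy, and it may depend on $R^*$. Write $(s_t,a_t)$ for its trajectory and $V_t^*$ for the optimal expected reward over $t$ steps. Its regret is
$$\mathrm{Reg}_L(t):=V_t^*-\mathbb E\sum_{u\le t}R^*(s_u,a_u).$$
An *$f$-learner* satisfies $\mathrm{Reg}_L(t)\le f(t)$ for all $t\le T$. We call $f:\mathbb N\to(0,\infty)$ a *regret profile* if $f(1)\le1$, $f$ is non-decreasing, and $f(t)/t$ is non-increasing.

### 3.2 Evaluation Measures

At time $t$ the predictor, which may randomize, outputs $Q_t$ with greedy policy $\pi_t$. Our lower bounds let it see $(s_1,a_1,\dots,s_t,a_t)$. Our upper bounds use only the first $t-1$ pairs.

The *follower* is a fresh run $(x_t,b_t)$ of the environment with $b_t=\pi_t(x_t)$. The best-response distance of Abdel Sadek et al. (2026) is
$$\mathrm D_{\mathrm{BR}}:=V_T^*-\mathbb E\Big[\sum_{t\le T}R^*(x_t,b_t)\,\Big|\,Q_{1:T}\Big].$$

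**Definition 1 (excess).** The predictor's excess is
$$\mathrm{Exc}:=\mathbb E\,\mathrm D_{\mathrm{BR}}-\mathrm{Reg}_L(T)=\mathbb E\sum_{t\le T}\big(R^*(s_t,a_t)-R^*(x_t,b_t)\big).$$

## 4 Theoretical Results

The table summarizes the results. The quantity $\Gamma$ is given in Definition 3, and all proofs are in Appendix A.

| Environment | Worst-case excess | Reference |
|---|---|---|
| One state | at most $1$ | Abdel Sadek et al. |
| Three states, regret at most $F$ | $\Omega(\sqrt F)$ | Prop. 1 |
| $S$ states, diameter $D$ | $\Theta(\sqrt{SD}\,\Gamma(f,T))\pm O(SD\log T)$ | Prop. 3 |
| Fixed and unichain | bounded in $T$ | Prop. 4 |
| Unknown dynamics, zero regret | $2^{\Omega(S)}$ | Prop. 5 |

### 4.1 A constant excess is impossible

The *die environment* has states $\{1,2,3\}$, a uniform initial state and two actions. The action *stay* keeps the state, and *roll* resamples it uniformly.

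**Proposition 1.** *Fix any predictor for the die environment.*

*(a) If $16\le F\le T/3$, there are a reward and a learner whose regret never exceeds $F$ such that*
$$\mathbb E\,\mathrm D_{\mathrm{BR}}\ge F+\sqrt F/18-9.$$

*(b) Let $e\ge0$ and $F_0=6e+27$. Suppose $\mathrm{Exc}\le e$ whenever the learner's regret never exceeds $F_0$. Then for every $F\in[3F_0,T/3]$, there are a reward and a learner whose regret never exceeds $F$ such that $\mathrm{Exc}\ge F/(36F_0)-4$.* [Proof: A.1]

**Discussion.** Part (a) contradicts the bound $|\mathcal S|+f(T)$ for large $F$. The learner rolls occasionally, and any one roll may be the moment it settles on the best state. The follower must either chase it every time or risk being elsewhere when that happens.

Part (b) rules out adapting to the learner's regret. A predictor with excess $\tilde O(T^{1/4})$ for $F=\sqrt T$ has excess $\tilde\Omega(\sqrt T)$ for $F=T^{3/4}$. A predictor tuned to the latter value achieves $\tilde O(T^{3/8})$, as we show next.

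### 4.2 Minimizing the *excess*

#### 4.2.1 Prediction strategy: *backward replay*

We describe the strategy as a follower with memory. Lemma 1 converts it, in polynomial time, into a predictor that never sees the follower's trajectory.

**Definition 2 (backward replay).** Fix $\frac12\ge\varepsilon_1\ge\dots\ge\varepsilon_T>0$, and set
$$\alpha_u:=\Big(1+\frac1S\sum_{i\le u}\varepsilon_i\Big)^{-1},\qquad 0\le u\le T.$$
Let $Z_1,Z_2,\dots$ be i.i.d. positive integers with $\mathbb P(Z_t>u)=\alpha_u$ for $u\le T$. The follower keeps a pointer $\tau$, initially $0$, and a mode, initially *replay*. At step $t$, in state $x$:

1. If the mode is *travel* and $x=s_\tau$, switch to *replay*.
2. In *travel* mode, play $\mathrm{nav}_{s_\tau}(x)$. In *replay* mode, move $\tau$ to the largest $u\le\tau$ with $s_u=x$, or to $0$ if there is none, and play $a_\tau$. Here $a_0$ is any fixed action.
3. After the transition, if $Z_t>\tau$, set $\tau\leftarrow\min(Z_t,t)$ and switch to *travel*.

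The direction of replay matters. After copying $a_u$, and until it jumps past $u$, the follower uses only information that was fixed before the learner's transition at time $u$. The learner's next state therefore gives an unbiased sample of the follower's continuation value.

**Proposition 2.** *In any environment of diameter at most $D$, for every reward and learner, backward replay satisfies*
$$\mathrm{Exc}\le2\sum_{t\le T}(\varepsilon_t-\varepsilon_{t+1})\,\mathrm{Reg}_L(t)+8SD\sum_{t\le T}\frac1{t\varepsilon_t}+4SD,$$
*where $\varepsilon_{T+1}:=0$. In particular, a constant $\varepsilon$ gives*
$$\mathbb E\,\mathrm D_{\mathrm{BR}}\le(1+2\varepsilon)\,\mathrm{Reg}_L(T)+\frac{8SD}{\varepsilon}(1+\ln T)+4SD.$$
[Proof: A.2]

#### 4.2.2 The optimal rate

An adversarial learner can divide its regret among time scales. Spending $r$ at one scale costs the predictor about $\sqrt{SDr}$, which leads to the following quantity.

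**Definition 3.** For $T\ge4$, let $J:=\lfloor\log_4T\rfloor$ and
$$\Gamma(f,T):=\max\Big\{\sum_{j=1}^J\sqrt{r_j}\ :\ r_j\ge0,\ \ r_1+\dots+r_j\le f(4^j)\ \text{ for all }j\le J\Big\}.$$

Our main result is that $\Gamma$ determines the excess.

**Proposition 3.** *Let $f$ be a regret profile, $T\ge4$ and $D\ge1$.*

*(a) In every environment with $S$ states and diameter at most $D$, a suitably tuned backward replay satisfies, for all rewards and $f$-learners,*
$$\mathrm{Exc}\le40\sqrt{SD}\;\Gamma(f,T)+68\,SDJ.$$

*(b) For every $S\ge12$ there is an environment with $S$ states, at most $S+4J$ actions and diameter at most $D$ in which, for every predictor, some reward and $f$-learner give*
$$\mathrm{Exc}\ge2^{-12}\big(\sqrt{SD}\;\Gamma(f,T)-4\,SDJ\big).$$
*This learner is a fixed sequence of deterministic Markov policies.* [Proof: A.3, A.4]

The minimax excess in the worst environment is thus $\Theta(\sqrt{SD}\,\Gamma)$ whenever $\Gamma\ge8\sqrt{SD}\,J$.

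**Corollary 1.** *For $S\ge12$, this minimax excess is:*

- *$\Theta_\alpha(\sqrt{SD}\,T^{\alpha/2})$ for $f(t)=t^\alpha$, with $\alpha\in(0,1]$ and $T$ large;*
- *$\Theta(\sqrt{SDF\log(T/F)})$ for $f(t)=\min(t,F)$, with $64SDJ^2\le F\le T/4$;*
- *$\Theta(\sqrt{SDC}\,\log T)$ for $f(t)=\min(t,C(1+\ln t))$, with $C\ge256SD$ and $T$ large.* [Proof: A.5]

**Discussion.** These rates hide no logarithms, and the upper bounds do not depend on the number of actions. For polynomial profiles, the excess is of lower order than $f(T)$. For logarithmic profiles it is of the same order in $T$, so a predictor cannot in general inherit the learner's leading constant.

### 4.3 The role of the environment

The die environment has several places where an agent can remain forever. Without this feature, the excess is bounded. Recall that an environment is *unichain* if every deterministic stationary policy has a single recurrent class.

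**Proposition 4.** *For every unichain environment there is a constant $C(\mu)$ such that, for every $T$, some predictor has $\mathrm{Exc}\le C(\mu)$ for all rewards and learners.* [Proof: A.6]

Finally, no bound polynomial in $S$, $D$ and $\log T$ is possible without knowledge of the dynamics.

**Proposition 5.** *Let $n\ge4$ and $T=2^{n-3}$. For every predictor that is not given $\mu$, there are an environment with $n+1$ states, two actions and diameter at most $n$, a reward, and a zero-regret learner such that $\mathrm{Exc}\ge2^{n-8}/n-1$.* [Proof: A.7]

## 5 Conclusion

Acting on the preferences of a no-regret learner has a cost in an MDP that is absent from the stateless problem. It comes from the choice between catching up with the learner and acting on older information. Backward replay makes this trade-off optimally, up to constants and an additive $O(SD\log T)$.

**Scope of the results.** All guarantees hold in expectation. As the model of Abdel Sadek et al. (2026) permits, the learners in our lower bounds are tailored to the reward. The environment in Proposition 3(b) depends on $f$ and $T$, whereas the die environment is fixed.

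**Future work.** We have not determined the rate when the additive $SD\log T$ term dominates, or the tight rate with a constant number of actions. Propositions 1 and 4 also leave open exactly which fixed environments admit a bounded excess.

## A Proofs for Main Results

### A.1 Proof of Proposition 1

Fix an integer $K\ge1$ with $3(K+2)\le F\le T/3$, and let $\ell=\lfloor T/2K\rfloor$. Split the last $K\ell$ steps into blocks of length $\ell$, starting at times $t_1<\dots<t_K$.

**Instances.** Fix a state $j$ and $\delta\in[0,1]$. Rolling costs $1$, staying at $j$ costs $0$, and staying elsewhere costs $\delta$. The *reference learner* rolls exactly at times $t_1,\dots,t_K$. The learner $L_{k,j}$ does the same through time $t_k$, and afterwards rolls exactly when it is not at $j$.

Through time $t_k$, the expected cost of $L_{k,j}$ is $c_k=k+\frac23\delta(t_k-k)$. Rolling until $j$ from a uniform state has expected cost at most $2$. Hence its regret never exceeds $c_k+2$, and $\mathrm{Reg}_L(T)\ge c_k-2$. Since $T/2\le t_k-k\le T$, the value
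$$\delta_k:=\frac{3(F-k-2)}{2(t_k-k)}$$
lies in $[F/T,1]$. With $\delta=\delta_k$, the regret never exceeds $F$ and is at least $F-4$ at time $T$.

**A dichotomy.** Let $\rho_i$ be the follower's expected number of rolls in block $i$ against the reference learner. Let $k$ be the first index with $\rho_k<3/2$, or $k=K$ if there is none. Run the predictor against $L_{k,j}$ with $j$ uniform.

Through time $t_k$, both trajectories have the reference law and are independent of $j$, so every stay has expected cost $2\delta/3$. The excess over this period is at least
$$\Big(1-\frac{2\delta}3\Big)\Big(\sum_{i<k}\rho_i-k\Big)\ge\frac{k-1}6-1.$$
Afterwards the learner pays at most $2$ in expectation.

*Case 1: all $\rho_i\ge3/2$.* The average excess is at least $K/6-4$, for every $\delta$.

*Case 2: $\rho_k<3/2$.* In the reference run, $z=s_{t_k+1}$ is uniform and independent of $x_{t_k+1}$. Each later roll of the follower hits $z$ with probability $1/3$. So the follower avoids $z$ during the last $\ell-1$ steps of block $k$ with probability at least $1-\frac13-\frac{\rho_k}3\ge\frac16$.

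The event $j=z$ has probability $1/3$, independently of the reference run. On it, $L_{k,j}$ agrees with the reference learner throughout block $k$. With $\delta=\delta_k$, the average excess is therefore at least
$$\frac{\delta_k(\ell-1)}{18}-3\ge\frac F{36K}-4.$$

In either case, some fixed $j$ attains the bound.

For (a), take $K=\lfloor\sqrt F/2\rfloor$ and $\delta=\delta_k$. Then $\mathbb E\,\mathrm D_{\mathrm{BR}}\ge F-8+\min\{K/6,\,F/36K\}\ge F+\sqrt F/18-9$.

For (b), take $K=\lfloor6e\rfloor+25$. Case 1 with $\delta=0$ would give an excess above $e$ against a learner with regret at most $K+2\le F_0$. So Case 2 holds. ∎

### A.2 Proof of Proposition 2

We start with two standard lemmas. The first is the argument of Derman and Strauch (1966).

**Lemma 1.** *There is a predictor whose follower has, at each time, the same state-action distribution as backward replay.*

*Proof.* Condition on the learner's trajectory $\omega$. At the start of step $t$ the pointer is at most $t-1$, so the law of $(x_t,b_t)$ depends only on the first $t-1$ pairs of $\omega$. It can be computed by forward recursion over the at most $2S(T+1)$ triples (state, pointer, mode).

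Independently for each $x$ and $t$, sample $\pi_t(x)$ from $\mathbb P(b_t=\cdot\mid x_t=x,\omega)$, choosing arbitrarily if $x$ has probability zero. Output $Q_t(x,b)=\mathbf 1\{b=\pi_t(x)\}$. The distributions agree by induction on $t$. ∎

A finite communicating MDP has $g\in[0,1]$ and $h:\mathcal S\to\mathbb R$ solving the average-reward optimality equation (Puterman, 1994, Ch. 8–9). That is, the gaps
$$\Delta(s,a):=g+h(s)-R^*(s,a)-\sum_x\mu(x|s,a)h(x)$$
satisfy $\min_a\Delta(s,a)=0$ for every $s$.

**Lemma 2.** *We have $\max h-\min h\le D$ and $0\le\Delta\le2D$. Following $\mathrm{nav}_y$ until reaching $y$ has expected total gap at most $2D$. Writing $\Delta_u:=\Delta(s_u,a_u)$,*
$$\mathbb E\sum_{u\le t}\Delta_u\le\mathrm{Reg}_L(t)+D,\qquad \mathrm{Exc}\le\mathbb E\sum_{t\le T}\big(\Delta(x_t,b_t)-\Delta_t\big)+D.$$

*Proof.* For any policy and integrable stopping time $N$, optional stopping gives
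$$\mathbb E\sum_{t\le N}\Delta(x_t,b_t)=\mathbb E\Big[\sum_{t\le N}\big(g-R^*(x_t,b_t)\big)+h(x_1)-h(x_{N+1})\Big].$$
Applied to travel from $x$ to $y$, this yields $h(y)-h(x)\le D$. The bounds on $\Delta$ and on travel follow. Applied to a zero-gap policy, it yields $V_t^*\ge tg+\mathbb Eh(s_1)-\max h$. Applying it to the learner and the follower now gives the two displayed inequalities. ∎

**Values of replay.** Fix the learner's trajectory. Let $y$ be a configuration (state, pointer, mode) with pointer at most $u$. Run Definition 2 from $y$, with fresh draws $Z$ and with $\tau\leftarrow Z$ in rule 3, up to and including the first step with $Z>u$. Let $W_u(y)\ge0$ be the expected total gap of this run. It is finite and depends only on the learner's first $u$ pairs. Write
$$W_u(x):=W_u(x,u,\text{replay}),\qquad B_u:=2D+W_u(s_u),$$
$$q_u:=\mathbb P(Z=u\mid Z\ge u)=1-\frac{\alpha_u}{\alpha_{u-1}}=\frac{\alpha_u\varepsilon_u}S.$$
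Since $\alpha_0=1$, we have $W_0(x)\le2D$. For $u\ge1$ we use three facts.

First, during travel with pointer $u$, a draw $Z\le u$ has no effect and a draw $Z>u$ ends the run. By Lemma 2,
$$W_u(x,u,\text{travel})\le B_u.\tag{1}$$

Second, suppose $y$ has pointer at most $u-1$. The runs defining $W_u(y)$ and $W_{u-1}(y)$ agree until the first draw $Z\ge u$. With probability $q_u$ this draw equals $u$, and the former run continues in travel mode. Thus
$$W_u(y)\le W_{u-1}(y)+q_uB_u.\tag{2}$$
For $x\ne s_u$, replay from pointer $u$ is the same as replay from pointer $u-1$. So $W_u(x)\le W_{u-1}(x)+q_uB_u$ for these states.

Third, at $s_u$ the follower plays $a_u$ and keeps its pointer. Hence
$$W_u(s_u)=\Delta_u+(1-\alpha_u)m_u,\qquad m_u:=\sum_x\mu(x|s_u,a_u)W_u(x).\tag{3}$$

**The follower's gaps.** Let $y_t$ be the actual configuration at the start of step $t$. With the learner's trajectory still fixed,
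$$W_{t-1}(y_t)=\Delta(x_t,b_t)+\mathbb E\big[\mathbf 1\{Z_t<t\}\,W_{t-1}(y_{t+1})\mid y_t\big].$$
Bound $W_t(y_{t+1})$ by (2) when $Z_t<t$ and by (1) otherwise. Since $(1-\alpha_{t-1})q_t+\alpha_{t-1}=\alpha_t+q_t$,
$$\mathbb E[W_t(y_{t+1})\mid y_t]\le W_{t-1}(y_t)-\Delta(x_t,b_t)+(\alpha_t+q_t)B_t.$$
Summing over $t$ and averaging over the learner gives
$$\mathbb E\sum_{t\le T}\Delta(x_t,b_t)\le2D+\sum_{t\le T}(\alpha_t+q_t)\,\mathbb EB_t.\tag{4}$$

**The learner's gaps.** Let $\Phi_u:=\sum_{x\ne s_{u+1}}W_u(x)\ge0$, so that $\Phi_0\le2(S-1)D$. The function $W_u$ is determined before $s_{u+1}$ is drawn, so $\mathbb EW_u(s_{u+1})=\mathbb Em_u$. By (2) and (3),
$$\mathbb E\Phi_u=\mathbb E\Big[\sum_{x\ne s_u}W_u(x)+W_u(s_u)-m_u\Big]\le\mathbb E\big[\Phi_{u-1}+(S-1)q_uB_u+\Delta_u-\alpha_um_u\big].$$
Equation (3) also gives $m_u\ge B_u-4D$. Moreover, $\alpha_u-(S-1)q_u=(1-\varepsilon_u)\alpha_u+q_u\ge(1-\varepsilon_u)(\alpha_u+q_u)$. Therefore
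$$(\alpha_u+q_u)\,\mathbb EB_u\le\frac{\mathbb E[\Delta_u+\Phi_{u-1}-\Phi_u]+4D\alpha_u}{1-\varepsilon_u}.$$
The weights $(1-\varepsilon_u)^{-1}\le1+2\varepsilon_u\le2$ are non-increasing, so the $\Phi$ terms sum to at most $2\,\mathbb E\Phi_0$. Substituting into (4),
$$\mathbb E\sum_{t\le T}\big(\Delta(x_t,b_t)-\Delta_t\big)\le2\sum_{t\le T}\varepsilon_t\,\mathbb E\Delta_t+8D\sum_{t\le T}\alpha_t+4SD-2D.$$
By summation by parts and Lemma 2, the first term on the right is at most $2\sum_t(\varepsilon_t-\varepsilon_{t+1})\mathrm{Reg}_L(t)+D$. Also $\alpha_t\le S/(t\varepsilon_t)$. The last inequality of Lemma 2 completes the proof. ∎

### A.3 Proof of Proposition 3(a)

Let $r$ be a maximizer in Definition 3. It is non-decreasing, since averaging a decreasing adjacent pair preserves feasibility and increases the objective. Constraint $J$ is tight. Constraint $j$ is tight whenever $r_j<r_{j+1}$, since otherwise moving a little mass from $r_{j+1}$ to $r_j$ would increase the objective.

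Cut $\{1,\dots,T\}$ after times $4,4^2,\dots,4^{J-1}$ into intervals $I_1,\dots,I_J$. On $I_j$ set $\varepsilon_t=\eta_j:=\min\{1/2,\sqrt{SD/r_j}\}$, and let $\eta_{J+1}=0$. Using $f(T)\le4f(4^J)$, and then tightness wherever $\eta_j>\eta_{j+1}$,
$$\sum_t(\varepsilon_t-\varepsilon_{t+1})f(t)\le4\sum_j(\eta_j-\eta_{j+1})f(4^j)=4\sum_j\eta_jr_j\le4\sqrt{SD}\,\Gamma.$$
Each interval has $\sum_{t\in I_j}1/t\le4$, so $\sum_t1/(t\varepsilon_t)\le8J+4\Gamma/\sqrt{SD}$. Now apply Proposition 2. ∎

### A.4 Proof of Proposition 3(b)

**Scales.** Take $r$ as in A.3. Call $j$ *active* if $r_j\ge16SD$ and $r_j2^{-j}\ge r_i2^{-i}$ for all $i>j$.

If $r_j\ge16SD$, any maximizer $i\ge j$ of $r_i2^{-i}$ is active and satisfies $\sqrt{r_j}\le2^{-(i-j)/2}\sqrt{r_i}$. Summing the geometric series gives
$$\sum_{j\text{ active}}\sqrt{r_j}\ge\tfrac14\big(\Gamma-4J\sqrt{SD}\big).\tag{5}$$
If no index is active, the claimed bound is non-positive and a constant reward suffices. Otherwise $J$ is active.

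For active $j$, *stage $j$* begins just after the previous stage, or at time $1$, and ends at time $4^j$. Its length is $N_j\ge\frac34\cdot4^j$. Define
$$\delta_j=\frac{r_j}{12\cdot4^j},\qquad K_j=\Big\lfloor\sqrt{\frac{r_j}{16SD}}\Big\rfloor,\qquad\ell_j=\Big\lfloor\frac{N_j}{K_j}\Big\rfloor,\qquad p_j=\frac S{2\ell_j}.$$
Since $r_j\le4^j$, we have $1\le K_j\le N_j$, and so $\ell_j\ge3\cdot4^j/(8K_j)$. It follows that
$$K_jDp_j\le\delta_j\le\tfrac1{12},\qquad\text{and}\qquad\delta_j\le\delta_i/2\ \text{ for active }i<j.\tag{6}$$

**Environment.** The initial state is uniform. Each action $a$ *fires* with a probability $w(a)$, and otherwise leaves the state unchanged.

- For each state $y$, the action $\mathrm{go}(y)$ fires with probability $1/D$ and then moves to $y$.
- For active $j$ and $\beta,\sigma\in\{0,1\}$, the action $(j,\beta,\sigma)$ fires with probability $p_j$ and then moves to a uniform state.

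The diameter is at most $D$, and $Dw(a)\le1$ for every action.

**Reward and learner.** Draw independent uniform bits $\beta_j$ and $\sigma_j(x)$. At state $x$, the action $(j,\beta_j,\sigma)$ costs $2\delta_j+\delta_j\mathbf 1\{\sigma\ne\sigma_j(x)\}$. All other actions cost $1$.

Split the first $K_j\ell_j$ steps of stage $j$ into $K_j$ blocks of length $\ell_j$. Independently draw $\theta_j$ uniformly from $\{1,\dots,K_j\}$. In each block $k<\theta_j$, the learner plays $(j,\beta_j,\xi_{j,k}(s))$ at state $s$, where $\xi_{j,k}:\mathcal S\to\{0,1\}$ is a fresh uniform function. From block $\theta_j$ onward, it plays $(j,\beta_j,\sigma_j(s))$ until the stage ends, or until time $T$ if $j=J$.

Every outcome of these draws gives an $f$-learner, because regret is at most expected cost. At a time $t$ in stage $j$, the cumulative cost is at most
$$\frac14\sum_{i<j\text{ active}}r_i+\frac{r_j\,t}{4\cdot4^j}\le\frac{f(t)}4+\frac{f(t)}4,$$
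using that $f$ is non-decreasing and $f(t)/t$ is non-increasing. For $4^J<t\le T$ it is at most $\sum_ir_i\le f(t)$.

It therefore suffices to bound the excess on average over the draws. Fix a stage $j$, and drop the subscript from $\delta,K,\ell,p,\theta$.

**Irregular steps are costly.** Call a step of the follower in this stage *regular* if it plays an action $(j,\beta_j,\cdot)$, and *irregular* otherwise. Condition on $\theta$ and on both trajectories up to any time in the stage. Every irregular step $t$ up to that time has conditional expected cost at least
$$3\delta+Dw(b_t)/4.\tag{7}$$
Indeed, an action $(i,\beta_i,\cdot)$ with $i<j$ costs at least $2\delta_i\ge3\delta+Dp_i/2$, by (6). Every other irregular action has conditional expected cost at least $1/2$, because the bits $\beta_i$ with $i>j$ are still uniform. This is at least (7).

In particular, steps after block $\theta$ contribute non-negative expected excess, since the learner then pays $2\delta$. The same applies after time $4^J$.

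**The excess in one block.** Fix a block $k$, and define:

- $U$, the set of states at which the learner acts during the block;
- $M$, the sum of $w(b_t)$ over the follower's irregular steps in the block;
- $Y$, the number of the follower's steps in the block that are irregular or taken outside $U$.

Through the end of the block, the two trajectories have the same joint law given $\theta=k$ as given $\theta>k$. Write $\mathbb E'$ for expectation under this law.

If $\theta>k$, then $\sigma_j$ is independent of these trajectories. Learner steps and regular steps both cost $5\delta/2$ in expectation. By (7), the block's expected excess is at least $\frac D4\mathbb E'M$.

If $\theta=k$, the learner pays $2\delta$ per step. Given the trajectories, the bits $\sigma_j(x)$ for $x\notin U$ are uniform, so regular steps outside $U$ cost $5\delta/2$ in expectation. By (7), the block's expected excess is at least $\frac D4\mathbb E'M+\frac\delta2\mathbb E'Y$.

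Every block thus contributes non-negative expected excess. For $k\le\lceil K/2\rceil$ we have $\mathbb P(\theta\ge k)\ge1/2$, so by (6) the contribution is at least
$$\frac D8\,\mathbb E'M+\frac\delta{2K}\,\mathbb E'Y\ge\frac D8\big(\mathbb E'M+p\,\mathbb E'Y\big).\tag{8}$$

**The follower cannot stay in $U$ for free.** Condition on the learner's trajectory, which fixes $U$. A *landing* is a regular step in the block that fires and ends outside $U$. If $I$ is the number of irregular steps, the expected number of landings is
$$p\,(1-|U|/S)\,\mathbb E[\ell-I]\ge p\ell\,(1-|U|/S)-p\,\mathbb EI.$$
After a landing, the next firing in the block, if there is one, is made from outside $U$. So the number of landings is at most one plus the number of firings from outside $U$. There are $Y-I$ regular steps outside $U$, so the expected number of such firings is at most $p\,\mathbb E[Y-I]+\mathbb EM$. Hence
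$$\mathbb EM+p\,\mathbb EY\ge p\ell\,(1-|U|/S)-1.$$
Now average over the learner. We have $p\ell=S/2$ and $\mathbb E'|U|\le1+p\ell$. Since $S\ge12$,
$$\mathbb E'M+p\,\mathbb E'Y\ge S/4-3/2\ge S/8.$$
By (8), stage $j$ contributes at least $K_jSD/128\ge2^{-10}\sqrt{SDr_j}$. Summing over stages and applying (5) proves the bound. ∎

### A.5 Proof of Corollary 1

For $f(t)=t^\alpha$, we have $\sqrt{f(4^J)}\le\Gamma\le\sum_j\sqrt{f(4^j)}=O_\alpha(T^{\alpha/2})$.

For $f(t)=\min(t,F)$, let $m=J-\lfloor\log_4F\rfloor\ge1$, so that $m=\Theta(\log(T/F))$. Giving $F/m$ to each of the last $m$ indices shows $\Gamma\ge\sqrt{mF}$. Conversely, these indices contribute at most $\sqrt{mF}$ by Cauchy–Schwarz. The others contribute at most $2\sqrt F$, because $r_j\le4^j$.

For the logarithmic profile, $r_j=C\,\mathbf 1\{2^j\ge C\}$ is feasible, so $\Gamma\ge\sqrt C\,J/2$ for large $T$. Cauchy–Schwarz gives $\Gamma\le\sqrt{Jf(T)}$.

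In each stated range $\Gamma\ge8\sqrt{SD}\,J$, so Proposition 3 gives the result. ∎

### A.6 Proof of Proposition 4

**The optimal bias is a difference of convex functions.** We use two facts about unichain MDPs (Puterman, 1994, Ch. 8). The optimality equation has a solution $(g_R,h_R)$ for every reward $R$, with $g_R$ unique. For each deterministic stationary $\pi$, the evaluation equation has a unique solution $h_R^\pi$ vanishing at a fixed state, and this solution is linear in $R$. Normalize $h_R$ in the same way.

Then $h_R$ is unique. If $h,h'$ are two solutions with greedy policies $\pi,\pi'$ and transition matrices $P_\pi,P_{\pi'}$, then
$$P_{\pi'}(h-h')\le h-h'\le P_\pi(h-h').$$
So the maximizers of $h-h'$ form a closed set under $\pi$, and the minimizers form a closed set under $\pi'$. Unless $h-h'$ is constant, combining the two policies gives two recurrent classes.

Thus $R\mapsto h_R$ selects among the finitely many linear maps $h_R^\pi$. It is bounded on $[0,1]^{\mathcal S\times\mathcal A}$ and has a closed graph, so it is continuous. Define
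$$\Psi(R):=\sum_{y,\pi,\pi'}\big|h^\pi_R(y)-h_R^{\pi'}(y)\big|.$$
Along a line segment, $h_R(y)$ changes slope only where two of these linear maps cross. At such a point, the slope of $\Psi$ increases by at least the size of that change. Hence $\Psi(R)\pm h_R(y)$ is convex in $R$ for every $y$.

**Reduction to a prior.** For fixed learner behavior, the excess is linear in the reward. It suffices to consider $\{0,1\}$-valued rewards, deterministic learners, and mixtures of deterministic rules for choosing $\pi_t$. This is a finite zero-sum game. By the minimax theorem, it is enough to bound the average excess for each known prior over reward–learner pairs.

Let $\bar R_t=\mathbb E[R^*\mid s_{\le t},a_{\le t}]$, and write $(g_t,h_t)$ for its solution. Let $\pi_t$ be greedy in the optimality equation for $\bar R_{t-1}$. Then
$$\mathbb ER^*(s_t,a_t)\le\mathbb E\big[g_t+h_t(s_t)-h_t(s_{t+1})\big],$$
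$$\mathbb ER^*(x_t,b_t)=\mathbb E\big[g_{t-1}+h_{t-1}(x_t)-h_{t-1}(x_{t+1})\big].$$
Subtracting and summing,
$$\mathrm{Exc}\le1+2\max_R\|h_R\|_\infty+\sum_{t\le T}\mathbb E\big[(h_t-h_{t-1})(s_t)-(h_t-h_{t-1})(x_{t+1})\big].$$
Let $y$ be either $s_t$ or $x_{t+1}$. Transitions carry no information about the reward, so $\mathbb E[\bar R_t\mid s_{<t},a_{<t},y]=\bar R_{t-1}$. Jensen's inequality for $\Psi(R)\pm h_R(y)$ gives
$$\big|\mathbb E(h_t-h_{t-1})(y)\big|\le\mathbb E\big[\Psi(\bar R_t)-\Psi(\bar R_{t-1})\big].$$
The sum telescopes, so $C(\mu)=1+2\max_R\|h_R\|_\infty+2\max_R\Psi(R)$ suffices. ∎

### A.7 Proof of Proposition 5

We use a standard combination lock with a uniform secret $\kappa\in\{0,1\}^n$. The states are $0,\dots,n$, and the initial state is $0$.

- At state $0$, action $0$ has reward $1$. It moves to state $1$ with probability $1/T$ and otherwise stays. Action $1$ has reward $0$ and moves to state $1$.
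- At state $i\ge1$, action $\kappa_i$ has reward $1$ and moves to $i+1$ modulo $n+1$. The other action has reward $0$ and moves to state $1$.

The diameter is at most $n$. The learner always takes the action with reward $1$, so its regret is zero.

With probability at least $(1-1/T)^T\ge1/4$, independently of $\kappa$, the learner never leaves state $0$. Condition on this event, so that $\pi_{1:T}$ is independent of $\kappa$.

The follower leaves state $0$ within $T/2$ steps with probability at least $1-\exp(-1/2)\ge3/8$. Returning at step $t$ requires $(\pi_{t-n+1}(1),\dots,\pi_t(n))=\kappa$. By a union bound, it returns with probability at most $T2^{-n}=1/8$.

So with conditional probability at least $1/4$, the follower spends the last $T/2$ steps in the lock without opening it. It then receives reward $0$ at least once in every $n$ steps. The average excess is at least $\frac1{16}\lfloor T/2n\rfloor\ge2^{n-8}/n-1$, and some $\kappa$ attains this bound. ∎
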